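# Decisive Reports for Monotone-Value Neural Networks: The Price of Not Knowing Which Queries to Ask

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative combinatorial auctions can be run by fitting a *monotone-value neural network (MVNN)* to each bidder's reports and solving the resulting winner determination problem (WDP). A few well-chosen reports may be enough to make this WDP exact, but the auctioneer does not know which ones they are. We determine the cost of this ignorance. Suppose that there are $m$ items and that *some* $s$ reports make the WDP of the interpolating MVNNs exact. For $m^{\omega(1)}\le s\le 2^{o(m)}$, we prove that

$$2^{(1+o(1))\sqrt{m\ln s}}$$

value queries suffice to find an efficient allocation, and that this many are necessary in the worst case. For polynomial $s\ge m^{3/2}$, the answer is $2^{\Theta(\sqrt{m\log m})}$. The upper bound holds for any number of bidders with arbitrary monotone valuations. The lower bound holds for two bidders with values in $\{0,1\}$. Our main tool is a separation lemma for random bundles. It also gives the optimal constant, in the sparse range, in a theorem of Hunter, Milojević, Sudakov and Tomon on disjoint pairs of sets.

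## 1 Introduction

In a *combinatorial auction (CA)*, bidders have values for bundles of indivisible items, and the auctioneer seeks an allocation of maximum total value. With $m$ items, a bidder has $2^m$ values, which is far more than she can report. An *iterative CA (ICA)* therefore asks for selected values over several rounds.

Nisan and Segal [2006] showed that some instances require communication exponential in $m$, even to verify an efficient allocation. That result leaves open what happens on benign instances, where a short list of reports would settle the matter. There, the only difficulty is to find out what to ask.

This difficulty is visible in the MVNN-based auction of Weissteiner et al. [2022]. Bidders may "push" reports in case the mechanism misses the important bundles. The simulations also stop once the efficient allocation has been reached, which the simulator can recognize but a real auctioneer usually cannot. The appendix of that paper contains an object that connects these two points: an explicit MVNN interpolating any set of reports. This network never underestimates a monotone valuation. If the optimum of its WDP is confirmed by the bidders, the auctioneer knows that she can stop.

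We ask: *if $s$ ideally chosen reports would make this WDP exact, how many queries does an auctioneer need who must choose them herself?*

### 1.1 Elicitation of Monotone Preferences

Brero et al. [2021] designed the machine learning-powered CA (MLCA), which generates queries by solving WDPs for learned valuations. Weissteiner et al. [2022] supplied it with MVNNs and a mixed-integer linear program (MILP) for their WDP. Weissteiner et al. [2023] identified the interpolating MVNN as the largest monotone function consistent with the reports. For general monotone valuations, we know of no guarantee of full efficiency for these mechanisms short of asking every bundle (cf. Soumalias et al. [2024, Lemma D.14]).

Monotonicity-based certificates go back to Conen and Sandholm [2001]. Hudson and Sandholm [2004] compared elicitation policies with an omniscient elicitor. Closest to our question is the work of Blum et al. [2004], who proved superpolynomial value-query lower bounds for two bidders with Boolean preferences. As we recall it, their paper includes bounds of the form $2^{\Omega(\sqrt m)}$ and the observation that short certificates can be hard to find. We claim neither as new, and our lower bound uses their device of hiding a bundle below a size threshold. We are not aware of an earlier subexponential upper bound for our problem.

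Our technique is related to set disjointness under weakly correlated inputs [Babai et al., 1986; Bottesch et al., 2015], and it uses random separating sets, as do Håstad and Wigderson [2007]. Settling a conjecture of Singer and Sudan [2022], Hunter et al. [2024; 2026] proved that two set families with a fraction $d$ of disjoint pairs contain cross-disjoint subfamilies of density $2^{-O(\sqrt{m\log(1/d)})}$. A similar exponent occurs in reliable learning of DNF formulas [Kanade and Thaler, 2014]. We need a stronger statement, which handles almost all disjoint pairs at once and has the optimal constant on each side separately.

### 1.2 Our Contribution

1. We define *decisive reports* and determine the number of queries needed to replace them (Theorem 1). The exponent is asymptotically exact for superpolynomial, subexponential $s$.
2. We prove a sharp separation lemma and derive the optimal constant in the theorem of Hunter et al. (Section 3.1).
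3. We give an ICA that attains the upper bound and stops only with a proof of efficiency. A simpler deterministic variant solves at most $s\sqrt m+1$ MILPs and loses a factor $O(\sqrt{\log m})$ in the exponent (Section 4).
4. We prove the lower bound for all randomized value-query mechanisms, whether or not they use MVNNs (Section 5).

## 2 Preliminaries

This section fixes the model and recalls the interpolating MVNN.

### 2.1 Formal Model

There are $n\ge2$ bidders and a set $M$ of $m$ items. Bidder $i$ has a value function $v_i:2^M\to\mathbb R_+$ that satisfies:

- **(M) Monotonicity:** $v_i(x)\le v_i(y)$ whenever $x\subseteq y$.
- **(N) Normalization:** $v_i(\emptyset)=0$.

By (M), nothing is lost by assigning every item. An *allocation* $a=(a_1,\dots,a_n)$ is therefore one of the $n^m$ ordered partitions of $M$, with empty parts allowed. Its welfare is $V(a)=\sum_i v_i(a_i)$. It is *efficient* if $V(a)=V^*:=\max_{a'}V(a')$.

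A *value query* asks one bidder for her value of one bundle. We assume truthful answers and, unless stated otherwise, count queries over all bidders.

### 2.2 The Interpolating MVNN

We describe reports by $R=(R_1,\dots,R_n)$, where $R_i$ is the set of bundles for which bidder $i$'s value is known. We always assume $\emptyset,M\in R_i$. The *size* of $R$ is the total number of nonempty bundles in the $R_i$, so it is at least $n$. The reports yield the bounds $\ell_i\le v_i\le u_i$, where

$$u_i(x)=\min\{v_i(y):x\subseteq y\in R_i\},\qquad \ell_i(y)=\max\{v_i(x):y\supseteq x\in R_i\}.$$

Additional reports can only lower $u_i$ and raise $\ell_i$.

**Fact 1** [Weissteiner et al., 2022, Corollary C.1; 2023, Theorem 1]. *List $R_i$ as $y_0=\emptyset,y_1,\dots,y_q=M$, with values $w_0\le\dots\le w_q$. Let $\varphi(z)=\min(1,\max(0,z))$ be the bounded ReLU. Then*

$$u_i(x)=\sum_{l=1}^q(w_l-w_{l-1})\,\varphi\Big(\sum_{j<l}\varphi(|x\setminus y_j|)-(l-1)\Big).$$

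Indeed, the $l$-th outer neuron equals 1 exactly when $x$ lies in none of $y_0,\dots,y_{l-1}$. The formula has nonnegative weights and nonpositive biases, so it is an MVNN of dimensions $[m,q,q,1]$.

Throughout, *the WDP* means maximizing $U(a):=\sum_i u_i(a_i)$ over allocations. It can be written as a MILP [Weissteiner et al., 2022, Theorem 2]. Since $U\ge V$, a solution $a$ with $U(a)=V(a)$ is provably efficient.

## 3 Decisive Reports

**Definition 1 (Decisive Reports).** Reports $R$ are *decisive* for the profile $v=(v_1,\dots,v_n)$ if every solution $a$ of their WDP satisfies $U(a)=V(a)$. We write $s(v)$ for the smallest size of decisive reports.

Thus $s(v)$ is the number of reports that a fully informed adviser would have to push. Let $Q(m,s)$ be the least number $Q$ such that some randomized ICA, using at most $Q$ value queries, finds an efficient allocation with probability at least $2/3$ on every profile with $m$ items and $s(v)\le s$.

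**Choice of definition.** One could instead require only that the reports *certify* some allocation, meaning that it is efficient for every consistent monotone profile. For profiles without ties, the two sizes differ by at most $n$, and Theorem 1 holds for either notion. With ties, four reports can certify an allocation that takes $2^{m-o(m)}$ queries to find. Appendix E proves these statements.

**Theorem 1 (Query Complexity).** *Let $m\to\infty$, with $s\ge m^{3/2}$ and $\ln s=o(m)$. Then*

$$(1-o(1))\sqrt{m\ln(s/\sqrt m)}\ \le\ \log_2Q(m,s)\ \le\ (1+o(1))\sqrt{m\ln s}.$$

*In particular, $Q(m,s)=2^{(1+o(1))\sqrt{m\ln s}}$ if $\ln s/\ln m\to\infty$.*

*Proof.* For the upper bound, stop the ICA of Theorem 2 after three times its bound on the expected number of queries, and take $\varepsilon$ arbitrarily small. The factors polynomial in $m$ and $s$ are $2^{o(\sqrt{m\ln s})}$. The lower bound is Theorem 4. ∎

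### 3.1 Theoretical Analysis: Separating Random Bundles

Suppose that the adviser would push the bundle $y$, and that the WDP proposes a bundle $x\subseteq y$. The auctioneer does not need to find $y$, because any query $f$ with $x\subseteq f\subseteq y$ bounds $v_i(x)$ at least as well. The next lemma provides such intermediate bundles.

Call $(\varepsilon,\delta)$ *admissible* if $1/\varepsilon\ge4$ is an integer and $1\le\ln(1/\delta)\le\varepsilon^4m$. For such a pair, set

$$C:=4\,m^{1/\varepsilon^2}\;2^{\,e^{4\varepsilon}\sqrt{m\ln(1/\delta)}}.\tag{1}$$

**Lemma 1 (Separation).** *Let $(\varepsilon,\delta)$ be admissible, and let $X\sim\mu$ and $Y\sim\nu$ be independent random bundles. Using additional randomness, one can define a random bundle $F$ and an event $G$ such that, for some distribution $r$ on bundles:*

- *(a) $X\subseteq F\subseteq Y$ holds on $G$;*
- *(b) $\Pr[X\subseteq Y\text{ and not }G]\le\delta$;*
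- *(c) for all bundles $x,y,f$,*

$$\Pr[G,\,X=x,\,F=f]\le C\mu(x)r(f),\qquad \Pr[G,\,Y=y,\,F=f]\le C\nu(y)r(f).$$

The proof is in Appendix A. We build $F$ item by item. Each time $X$ forces an item in, or $Y$ forces it out, that side pays for the information revealed. Each side has its own budget, and a potential based on the *product* of the remaining budgets shows that they rarely run out.

Sampling a bundle that actually lies between $X$ and $Y$ can take about $C^2$ attempts. We avoid this cost. It suffices to see one superset of $X$ whose value is at most that of one subset of $Y$, and these may be different bundles.

**Lemma 2 (Comparison).** *In the setting of Lemma 1, ask bidder $i$ for $J=\lceil C/\delta\rceil$ bundles drawn from $r$, independently of each other and of $(X,Y)$. Whatever her valuation and earlier reports, the updated bounds satisfy*

$$\Pr[X\subseteq Y\text{ and }u_i(X)>\ell_i(Y)]\le3\delta.$$

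Lemma 1 also has a purely combinatorial consequence.

**Corollary 1 (Disjoint Pairs).** *Let $d=d(m)\to0$ with $\ln(1/d)=o(m)$. Suppose that at least a fraction $d$ of the pairs in $\mathcal A\times\mathcal B$ are disjoint, where $\mathcal A,\mathcal B\subseteq2^M$ are nonempty. Then there are $\mathcal A'\subseteq\mathcal A$ and $\mathcal B'\subseteq\mathcal B$, with all pairs in $\mathcal A'\times\mathcal B'$ disjoint, such that*

$$\frac{|\mathcal A'|}{|\mathcal A|},\ \frac{|\mathcal B'|}{|\mathcal B|}\ \ge\ 2^{-(1+o(1))\sqrt{m\ln(1/d)}}.$$

*The exponent is asymptotically optimal, even for the product of the two densities.*

This determines the constant left unspecified by Hunter et al. [2024, Theorem 1.10] in this range. Lemma 2 and Corollary 1 are proved in Appendix B.

## 4 MVNN-powered ICAs with Guarantees

We first give the ICA behind Theorem 1 and then a variant that is closer to MLCA.

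### 4.1 A Query-Optimal ICA

Set $\delta=1/(12s)$, and take $C$ and $J$ as above. Given a bidder $i$ and a distribution $\mu$ on bundles, call a bundle $y$ *open* if

$$\mu\{x\subseteq y:\ u_i(x)>\ell_i(y)\}>\frac1{2s}.$$

The auctioneer can tell from the reports which bundles are open. They are the bundles for which a push might still lower the MVNN on a noticeable part of $\mu$. The following subroutine removes them, in the manner of a halving algorithm [Littlestone, 1988].

> **Refine$(i,\mu)$.** While some bundle is open:
> 1. Let $\nu$ be uniform on the open bundles, and take $r$ from Lemma 1.
> 2. Ask bidder $i$ for $J$ independent samples from $r$.

> **Algorithm 1.** Ask every bidder for $M$. Then repeat the following phase.
> 1. Sort the allocations by decreasing $U$. For $0\le j\le m\log_2n$, let $P_j$ consist of the first $2^j$ of them. Keep these sets fixed during the phase.
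> 2. For each $j$ and $i$, run Refine$(i,\mu)$, where $\mu$ is the law of $a_i$ for uniform $a\in P_j$.
> 3. Draw a uniformly random solution $a$ of the updated WDP, and let $W=U(a)$. Ask each bidder $i$ for $a_i$. If $V(a)=W$, return $a$.

**Theorem 2 (Upper Bound).** *Let $(\varepsilon,1/(12s))$ be admissible. Any allocation returned by Algorithm 1 is efficient. If $s(v)\le s$, the expected number of queries is*

$$O\Big(s^3\,m^{3+1/\varepsilon^2}\;2^{\,e^{4\varepsilon}\sqrt{m\ln(12s)}}\Big).$$

The proof is in Appendix C.1. It shows that, after each phase, the auctioneer's bound $U$ is at least as good as the adviser's on half of every $P_j$.

**Remark 1 (Unknown $s$).** Since a run stops only with a proof of efficiency, one can interleave runs for all admissible powers of two as values of $s$. This removes the need to know $s$, at the cost of doubling $s$ and a factor $O(m)$.

### 4.2 A MILP-based Variant

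Algorithm 1 economizes on queries but enumerates all allocations. The following variant needs no optimization beyond the MVNN-based MILP. Set $d=\lceil\sqrt{m\ln(sm)/\ln m}\,\rceil$.

> **Algorithm 2.** Ask every bidder for $M$, and give each bidder $i$ an empty list $A_i$. Then repeat the following round.
> 1. Ask each bidder $i$ for every new bundle that is a union of at most $m/d$ members of $A_i$ and at most $d$ further items.
> 2. Compute any solution $a$ of the WDP, let $W=U(a)$, and ask each bidder $i$ for $a_i$.
> 3. If $V(a)=W$, return $a$. Otherwise append $a_i$ to $A_i$ for every $i$.

**Theorem 3 (MILP Variant).** *If $m\ge2$ and $s(v)\le s$, Algorithm 2 returns an efficient allocation after solving at most $s\sqrt m+1$ MILPs. It asks each bidder $2^{O(\sqrt{m\log m\log(sm)})}$ queries.*

The proof is in Appendix C.2. It adapts the distinction between large and small sets used by Babai et al. [1986].

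## 5 A Lower Bound for Two Bidders

**Theorem 4 (Lower Bound).** *Under the assumptions of Theorem 1,*

$$\log_2Q(m,s)\ge(1-o(1))\sqrt{m\ln(s/\sqrt m)}.$$

*This holds already for two bidders with values in $\{0,1\}$.*

The proof is in Appendix D. The items form $k$ blocks, and bidder 2 can spare one item from each. Exactly one such selection satisfies bidder 1. A few large random bundles of value zero rule out all other selections, but a size threshold hides them. Small queries rarely contain the right selection, and large queries rarely fit inside a hidden bundle. Both events have probability about $2^{-k}$ at most, and they correspond to the two sides of Lemma 2.

## 6 Conclusion

Whenever subexponentially many reports would make the MVNN-based WDP exact, subexponentially many queries find and certify an efficient allocation. Monotonicity alone gives this guarantee. For superpolynomial $s$, the exchange rate between ideal reports and actual queries is $2^{(1+o(1))\sqrt{m\ln s}}$.

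For $s=m^c$ with $c\ge3/2$, we locate the coefficient of $\sqrt{m\ln m}$ only between $\sqrt{c-1/2}$ and $\sqrt c$. Closing this gap remains open. Our bounds are also far above practical query budgets, and Theorem 4 shows that this is unavoidable without further assumptions or other query types. It would be interesting to determine the corresponding exchange rate for demand queries.

# Appendix

## A Proof of the Separation Lemma

### A.1 An Inequality for One Item

For $\rho\in(0,1)$, write $\alpha=\log_2\frac1\rho$ and $\beta=\log_2\frac1{1-\rho}$.

**Lemma A.1.** *Let $0<\gamma_1,\gamma_2\le\gamma\le\ln2$ and $p,q\in[0,1]$. There is $\rho\in(0,1)$ with*

$$(1-p)(1-q)+p(1-q)e^{\gamma_1\alpha}+(1-p)q\,e^{\gamma_2\beta}\le1+e^{2\gamma}\gamma_1\gamma_2.$$

*Proof.* Put $A=e^{\gamma_1\alpha}-1$ and $B=e^{\gamma_2\beta}-1$. The left side is at most $1-pq+pA+qB$. If $p=0$, take $\rho$ close to 0, so that $B$ is small. The case $q=0$ is symmetric.

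Otherwise, continuity gives a $\rho$ with $pA=qB$. For this choice,

$$pA+qB=2\sqrt{pqAB}\le pq+AB.$$

It remains to bound $AB$. Let $\theta=\gamma/\ln2\le1$. Convexity of the exponential gives

$$AB\le\frac{\gamma_1\gamma_2}{\gamma^2}\,(\rho^{-\theta}-1)\big((1-\rho)^{-\theta}-1\big).$$

Consider $\psi(z)=\ln((1+e^z)^\theta-1)$. With $t=e^z$,

$$\frac1{\psi'(z)}=\frac{1+t-(1+t)^{1-\theta}}{\theta t}.$$

The numerator is convex in $t$ and vanishes at 0, so this positive ratio is nondecreasing. Hence $\psi$ is concave. Writing $\rho=1/(1+e^z)$, we obtain

$$(\rho^{-\theta}-1)\big((1-\rho)^{-\theta}-1\big)=e^{\psi(z)+\psi(-z)}\le e^{2\psi(0)}=(e^\gamma-1)^2\le\gamma^2e^{2\gamma}.\qquad∎$$

### A.2 Proof of Lemma 1

**Step 1: Parameters.** Let $L=\ln(1/\delta)$, $H=\varepsilon^{-2}$ and $\lambda=\lceil\varepsilon^2m\rceil$. Split the items into $H$ batches of size at most $\lambda$. Define

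$$\sigma_h=e^{5\varepsilon}\lambda\,(H-h+1/\varepsilon)\quad(0\le h\le H),\qquad k=\big\lceil\sqrt{\sigma_0L}\,\big\rceil.$$

Admissibility gives $m\ge\varepsilon^{-4}\ge256$. Hence $\lambda\le(1+\varepsilon)\varepsilon^2m$ and $\sigma_0\le e^{7\varepsilon}m$, so

$$k\le e^{4\varepsilon}\sqrt{mL}+1\le m/2.\tag{2}$$

Since $\sigma_0=(1+1/\varepsilon)\sigma_H$ and $\sigma_H\ge e^{5\varepsilon}\varepsilon m$, we also have

$$(k/\sigma_H)^2\le4(1+1/\varepsilon)L/\sigma_H\le4\varepsilon^2.\tag{3}$$

Finally, $\sigma_{h-1}\le(1+\varepsilon)\sigma_h$ implies

$$\frac1{\sigma_h}-\frac1{\sigma_{h-1}}=\frac{e^{5\varepsilon}\lambda}{\sigma_h\sigma_{h-1}}\ge\frac{e^{4\varepsilon}\lambda}{\sigma_h^2}.\tag{4}$$

**Step 2: The process.** Start with budgets $\kappa_0=\kappa'_0=k$. At the beginning of batch $h$, reset two charges $c,c'$ to zero and put

$$\gamma_1=\kappa'_{h-1}/\sigma_h,\qquad\gamma_2=\kappa_{h-1}/\sigma_h.$$

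By (3), both are at most $2\varepsilon<\ln2$. Process the items $j$ of the batch in a fixed order. Each item uses a parameter $\rho$, specified in Step 3, and is treated as follows.

| Case | Action |
|---|---|
| $j\in X,\ j\notin Y$ | Stop with a *collision*. |
| $j\in X,\ j\in Y$ | Put $j$ into $F$ and add $\alpha$ to $c$. |
| $j\notin X,\ j\notin Y$ | Leave $j$ out and add $\beta$ to $c'$. |
| $j\notin X,\ j\in Y$ | Put $j$ into $F$ with probability $\rho$. |

At the end of the batch, set

$$\kappa_h=\max(0,\kappa_{h-1}-\lfloor c\rfloor),\qquad\kappa'_h=\max(0,\kappa'_{h-1}-\lfloor c'\rfloor).$$

If either budget is zero, stop with *bankruptcy*. Let $G$ be the event that all $H$ batches finish without collision or bankruptcy. Outside $G$, put $F=\emptyset$. Property (a) is immediate.

**Step 3: The choice of $\rho$.** The *transcript* $\tau$ records the decisions made so far (in or out) and both budgets after each finished batch. We define $\rho$ as a function of $\tau$, by induction on its length.

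Let $\pi(\tau)$ be the product of $\rho$ over the items put in and of $1-\rho$ over the items left out. Given $\tau$, the charges to $c$ depend only on $X$, and those to $c'$ depend only on $Y$.

Call $x$ *consistent* with $\tau$ if no item of $x$ was left out and the charges of $x$ produce the recorded $\kappa_h$. Let $g_\tau(x)$ be 2 raised to the total charge of $x$ over all batches if $x$ is consistent, and 0 otherwise. Define $g'_\tau(y)$ in the same way, where consistency requires that every item put in belongs to $y$ and that the charges of $y$ produce the recorded $\kappa'_h$. Checking the four cases of the table gives

$$\Pr[\text{the process reaches }\tau\mid X=x,Y=y]=\pi(\tau)\,g_\tau(x)\,g'_\tau(y).\tag{5}$$

If $\tau$ has probability zero, set $\rho=1/2$. Otherwise, let $c_\tau(x)$ and $c'_\tau(y)$ be the charges in the current batch, and form the distributions

$$\mu_\tau(x)\propto\mu(x)g_\tau(x)e^{\gamma_1c_\tau(x)},\qquad\nu_\tau(y)\propto\nu(y)g'_\tau(y)e^{\gamma_2c'_\tau(y)}.$$

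For the next item $j$, choose $\rho$ by Lemma A.1 with $p=\mu_\tau\{x:j\in x\}$, $q=\nu_\tau\{y:j\notin y\}$ and $\gamma=2\varepsilon$.

**Step 4: Proof of (b).** Within a batch, let $Z=e^{\gamma_1c+\gamma_2c'}$, and let $Z=0$ after a collision. By (5), conditioning on $\tau$ and weighting by $Z$ gives $(X,Y)$ the product law $\mu_\tau\times\nu_\tau$. Processing the next item therefore multiplies $\mathbb E[Z\mid\tau]$ by the left side of Lemma A.1. Summing over transcripts, one item at a time, gives

$$\mathbb E[Z\text{ at the end of the batch}\mid\tau_0]\le\exp(\lambda e^{4\varepsilon}\gamma_1\gamma_2)\tag{6}$$

for every transcript $\tau_0$ at which the batch starts.

Define a potential $\Phi_h$ after $h$ batches. It is 0 if a collision has occurred, 1 if bankruptcy has occurred, and $\exp(-\kappa_h\kappa'_h/\sigma_h)$ otherwise. The last formula also gives the correct value 1 at the moment of bankruptcy.

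Suppose that batch $h$ starts with budgets $\kappa,\kappa'>0$ and has no collision. Then

$$\kappa_h\kappa'_h\ge\max(0,\kappa-c)\cdot\max(0,\kappa'-c')\ge\kappa\kappa'-\kappa'c-\kappa c'.$$

The second inequality holds because $cc'\ge0$, and because its right side is nonpositive if $c>\kappa$ or $c'>\kappa'$. Thus $\Phi_h\le e^{-\kappa\kappa'/\sigma_h}Z$, which is also true after a collision. By (6) and (4),

$$\mathbb E[\Phi_h\mid\tau_0]\le\exp\Big(-\kappa\kappa'\Big(\frac1{\sigma_h}-\frac{\lambda e^{4\varepsilon}}{\sigma_h^2}\Big)\Big)\le e^{-\kappa\kappa'/\sigma_{h-1}}=\Phi_{h-1}.$$

Once the process has stopped, the potential stays constant. Hence

$$\Pr[\text{bankruptcy}]\le\mathbb E\,\Phi_H\le\Phi_0=e^{-k^2/\sigma_0}\le\delta.$$

No collision is possible when $X\subseteq Y$, so (b) follows.

**Step 5: Proof of (c).** Call a transcript *complete* if it covers all batches and all its budgets lie in $\{1,\dots,k\}$. Rounding forgives less than one unit of charge per batch. So $g_\tau,g'_\tau\le2^{k+H}$ for complete $\tau$, and (5) gives

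$$\Pr[G,X=x,F=f]\le2^{k+H}\mu(x)\,r_1(f),\qquad r_1(f):=\sum_{\substack{\tau\text{ complete}\\ \text{with outcome }f}}\pi(\tau)\sum_y\nu(y)g'_\tau(y).$$

We claim that $r_1$ has total mass at most $k^H$. Fix $y$ and a sequence $(\kappa_1,\dots,\kappa_H)\in\{1,\dots,k\}^H$. Run the process with $X=\emptyset$ and $Y=y$, using the same function $\rho(\tau)$, but write the prescribed $\kappa_h$ into the transcript. A complete transcript $\tau$ with these entries then occurs with probability $\pi(\tau)g'_\tau(y)$. These probabilities sum to at most 1. Summing over the $k^H$ sequences and averaging over $y$ proves the claim.

Symmetrically, running with $Y=M$ and prescribed $\kappa'_h$ yields a measure $r_2$ of mass at most $k^H$ such that

$$\Pr[G,Y=y,F=f]\le2^{k+H}\nu(y)\,r_2(f).$$

Choose a probability distribution $r$ with $r_1+r_2\le2k^Hr$. Then (c) holds with the constant $2^{k+1}(2k)^H$, which is at most $C$ by (1) and (2). ∎

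## B Consequences of the Separation Lemma

### B.1 Proof of Lemma 2

Let $F_1,\dots,F_J$ be the queries, and construct $(X,Y,F,G)$ independently of them. Let $F_0$ be one more independent sample from $r$. By (a) and (c),

$$\Pr[G,\ u_i(X)>v_i(F)]\le C\sum_x\mu(x)\Pr[x\subseteq F_0,\ u_i(x)>v_i(F_0)].$$

In the event on the right, $F_0$ contains $x$ and has a strictly smaller value than every other sample containing $x$. At most one of $F_0,\dots,F_J$ can have this property. By symmetry, the event has probability at most $1/(J+1)$. Thus the left side is at most $C/(J+1)\le\delta$.

The same argument, applied to the samples contained in $y$ and their largest value, gives $\Pr[G,\ \ell_i(Y)<v_i(F)]\le\delta$. On the rest of $G$, we have $u_i(X)\le v_i(F)\le\ell_i(Y)$. Adding the probability in (b) completes the proof. ∎

### B.2 Proof of Corollary 1

Let $X$ be uniform on $\mathcal A$, and let $Y$ be the complement of a uniform member of $\mathcal B$. Fix $\varepsilon$ and apply Lemma 1 with $\delta=d/2$, which is admissible for large $m$. Then $\Pr[G]\ge d/2$.

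Put $\xi=d/(5C)$. By (a) and (c), the probability that $G$ holds and $\mu\{x:x\subseteq F\}<\xi$ is at most $C\xi$. The same holds for $\nu\{y:y\supseteq F\}<\xi$. As $2C\xi<d/2$, there is a bundle $f$ for which both measures are at least $\xi$. Let $\mathcal A'$ consist of the members of $\mathcal A$ inside $f$, and $\mathcal B'$ of the members of $\mathcal B$ disjoint from $f$. The bound follows because $\varepsilon$ can be arbitrarily small.

For optimality, fix $\zeta\in(0,1)$. Let both families consist of all sets of size $k=\lfloor(1-\zeta)\sqrt{m\ln(1/d)}\rfloor$. Since $k=o(m)$, the fraction of disjoint pairs is

$$\binom{m-k}{k}\Big/\binom mk=e^{-(1+o(1))k^2/m},$$

which is at least $d$ for large $m$. If the union of $\mathcal A'$ has $\rho m$ items, the product of the two densities is at most $\rho^k(1-\rho)^k\le4^{-k}$. Now let $\zeta\to0$. ∎

## C Analysis of the ICAs

Fix decisive reports $R^\circ$ of size at most $s$, and let $U^\circ$ be the objective of their WDP. We use two observations.

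- **(D1)** We have $U^\circ(a)\le V^*$ for all $a$, and equality implies that $a$ is efficient. This follows from Definition 1 and $U^\circ\ge V$.
- **(D2)** If $U(a)>U^\circ(a)$, there are a bidder $i$ and a nonempty $y\in R_i^\circ$ with $a_i\subseteq y$ and $u_i(a_i)>v_i(y)$. Indeed, some summand of $U(a)$ exceeds the corresponding summand $v_i(y)$ of $U^\circ(a)$. The bundle $y$ is nonempty because $u_i(\emptyset)=0$.

### C.1 Proof of Theorem 2

A returned allocation satisfies $V(a)=W\ge V^*$, so it is efficient.

**Refine.** A bundle that is not open never becomes open, since $u_i$ only decreases and $\ell_i$ only increases. By Lemma 2 and Markov's inequality, one pass leaves an expected fraction of at most $3\delta\cdot2s=1/2$ of the open bundles open. After $t$ passes, an open bundle therefore remains with probability at most $2^{m-t}$. The expected number of passes is at most $m+2$.

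Since $\ell_i\le v_i$, from the end of the call onward we have

$$\mu\{x\subseteq y:u_i(x)>v_i(y)\}\le\frac1{2s}\qquad\text{for every }y.$$

Apply this to the at most $s$ pairs $(i,y)$ in (D2). A union bound shows that, after Step 2,

$$U(a)\le U^\circ(a)\quad\text{for at least half of the allocations in each }P_j.\tag{7}$$

Any nonempty initial segment $S$ of the order in Step 1 contains some $P_j$ with $|P_j|>|S|/2$. So at least a quarter of $S$ satisfies the inequality in (7).

**First stage.** Suppose that $S=\{a:U(a)>V^*\}$ is nonempty at the start of a phase. It is an initial segment. By (7) and (D1), at least a quarter of it leaves during the phase, and no allocation ever enters. After $O(m\log n)$ phases it is empty, and from then on $\max U=V^*$.

**Second stage.** Now let $S$ be the set of WDP solutions at the start of a phase. It is a nonempty initial segment and can only shrink. By (7) and (D1), at least $|S|/4$ of its members are efficient or leave it in Step 2. Hence one of two cases occurs:

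- At least $|S|/8$ allocations leave. This can happen in only $O(m\log n)$ phases.
- At least $|S|/8$ allocations are efficient. These remain WDP solutions, so Step 3 stops with probability at least $1/8$.

**Counting queries.** The expected number of phases is thus $O(m\log n)$. Conditionally on the past, each phase makes $O(nm\log n)$ calls to Refine, each with $O(mJ)$ expected queries. The total is $O(m^3n\log^2n\cdot J)$. Since $n\le s$ and $J=O(sC)$, the theorem follows. ∎

### C.2 Proof of Theorem 3

As before, a returned allocation is efficient. Consider a round that does not stop, and take $U$ at the moment its WDP is solved. We claim that $U(a)>U^\circ(a)$. Otherwise $V^*\le U(a)\le U^\circ(a)$, and (D1) would give $V(a)=V^*=U(a)$, so the round would stop. Assign the round to a pair $(i,y)$ provided by (D2).

Let $z\subseteq y$ be the union of the bundles $a_i$ from earlier rounds assigned to this pair. We show by induction that every assigned round adds more than $d$ items to $z$.

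By the induction hypothesis, $z$ is a union of at most $m/d$ members of $A_i$. If $|a_i\setminus z|\le d$, then $z\cup a_i$ was asked before the WDP was solved. This would give

$$u_i(a_i)\le v_i(z\cup a_i)\le v_i(y),$$

contradicting the choice of $(i,y)$.

Each pair therefore receives at most $m/d\le\sqrt m$ rounds, and there are at most $s\sqrt m+1$ rounds in total. Each bidder answers at most $(sm+1)^{m/d}(m+1)^d+2$ queries. Substituting $d$ gives the claimed bound. ∎

## D Proof of Theorem 4

**Parameters.** Fix $\zeta\in(0,1)$. Let $\Lambda=\ln(s/\sqrt m)$, so that $\ln m\le\Lambda=o(m)$. Set

$$k=\lfloor(1-\zeta)\sqrt{m\Lambda}\rfloor,\qquad b=\lfloor m/k\rfloor,\qquad\omega=(1-1/b)^k,\qquad h=\lceil2k\ln m/\omega\rceil.$$

As $b\to\infty$, we have $\ln(1/\omega)=(1+o(1))k^2/m\le(1-\zeta)\Lambda$ for large $m$. Consequently,

$$h\le1+2s\Lambda^{3/2}e^{-\zeta\Lambda}=o(s),\qquad kb^2\le m^2/k=o(m^{3/2})=o(s).\tag{8}$$

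**The instance.** Choose $k$ disjoint blocks of $b$ items, with union $M'$. A *transversal* consists of exactly one item from each block, and a *partial transversal* is a subset of a transversal. Call a bundle $x$ *small* if $|x\cap M'|\le kb/2$, and *large* otherwise.

Let $v_2(y)=1$ if $M\setminus y$ is a partial transversal, and $v_2(y)=0$ otherwise.

For bidder 1, draw independent uniform transversals $K,T_1,\dots,T_h$. Then draw independent uniform items $e_1,\dots,e_h$ from $K$, and put $B_j=M\setminus(T_j\cup\{e_j\})$. Define

$$v_1(x)=\begin{cases}0&\text{if }x\subseteq B_j\text{ for some }j,\\0&\text{if }x\text{ is small and }K\not\subseteq x,\\1&\text{otherwise.}\end{cases}$$

Both valuations satisfy (M) and (N). No $B_j$ contains $K$, so the allocation $a^*=(K,M\setminus K)$ has welfare 2.

**There are few decisive reports.** Let $E$ be the event that every transversal other than $K$ lies in some $B_j$. Condition on $K$. At most $m^t$ transversals differ from $K$ in exactly $t$ blocks. Each of them lies in $B_j$ with probability $\omega t/k$, independently over $j$. Hence

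$$\Pr[\text{not }E]\le\sum_{t\ge1}m^te^{-h\omega t/k}\le\sum_{t\ge1}m^{-t}=\frac1{m-1}.$$

On $E$, every partial transversal other than $K$ also lies in some $B_j$, because it extends to a transversal other than $K$. Consider the following reports:

- Bidder 1 reports $M$, $K$ and $B_1,\dots,B_h$.
- Bidder 2 reports $M$, $M\setminus K$, the complement of each pair of items in a common block, and the complement of each item outside $M'$.

By (8), their size is at most $h+kb^2+k+4\le s$ for large $m$.

Assume $E$ and let $a\ne a^*$. If $a_1$ is a partial transversal, then $u_1(a_1)=0$. Otherwise $u_2(a_2)=0$. In both cases $U(a)\le1$, whereas $U(a^*)=V(a^*)=2$. So the reports are decisive, and $a^*$ is the only efficient allocation.

**The allocation is hard to find.** Let $w$ be the indicator function of the large bundles. Fix a bundle $x$, and let $p_l$ be the fraction of block $l$ that it contains. The inequality of arithmetic and geometric means gives the following bounds.

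- If $x$ is small, then $v_1(x)\ne w(x)$ requires $K\subseteq x$. This has probability $\prod_lp_l\le2^{-k}$.
- If $x$ is large, then $v_1(x)\ne w(x)$ requires $T_j\cap x=\emptyset$ for some $j$. This has probability at most $h\prod_l(1-p_l)\le h2^{-k}$.

Take an ICA with at most $Q$ queries and fix its random choices. Add a final query asking bidder 1 for the bundle allocated to her. On the profile $(w,v_2)$, the ICA asks her a fixed list of at most $Q+1$ bundles.

Except with probability $(Q+1)h2^{-k}$, the functions $v_1$ and $w$ agree on that list, and the run on $(v_1,v_2)$ is identical. Such a run does not output $a^*$, because $v_1(K)=1\ne0=w(K)$.

Now average over the ICA's random choices. If it succeeds with probability $2/3$ whenever $s(v)\le s$, then

$$(Q+1)h2^{-k}\ge\tfrac23\Pr[E]\ge\tfrac12$$

for large $m$. Hence $Q+1\ge2^{k-1}/s$. Since $\ln s\le\frac32\Lambda=o(\sqrt{m\Lambda})$, we obtain $\log_2Q\ge(1-\zeta-o(1))\sqrt{m\Lambda}$. Letting $\zeta\to0$ proves the theorem. ∎

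## E Decisive Reports and Certificates

Call a profile *tie-free* if the sums $\sum_iv_i(y_i)$ are distinct for distinct tuples of bundles $(y_1,\dots,y_n)$.

**The two sizes differ by at most $n$.** Decisive reports become a certificate once the $n$ bundles of a WDP solution are added.

Conversely, suppose that some reports certify $a^*$ in a tie-free profile, and add the bundles $a_i^*$. The profile $(u_1,\dots,u_n)$ is consistent with the reports. So $a^*$ maximizes $U$, with $U(a^*)=V(a^*)$.

For any maximizer $a$, we have $\sum_iv_i(y_i)=U(a)=V(a^*)$ for some reported bundles $y_i\supseteq a_i$. Tie-freeness gives $y_i=a_i^*$ for all $i$. As $a$ and $a^*$ both partition $M$, they are equal. The enlarged reports are therefore decisive.

**The lower bound needs no ties.** Add public additive valuations to the two bidders of Appendix D. Choose the $2m$ item weights to be distinct powers of two with total less than 1. The new profile is tie-free, and the additive parts reveal nothing about $K$ or the $B_j$. On $E$, the listed reports give $U(a^*)=V(a^*)\ge2$ and $U(a)<2$ for every other allocation. They are thus both decisive and a certificate, and the proof applies unchanged.

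**Ties can separate the notions.** Let $m$ be even, and let $K$ be a uniformly random bundle of size $m/2$. Bidder 1 has value 1 for $K$ and for all bundles with more than $m/2$ items. Bidder 2 has value 1 for all bundles with at least $m/2$ items. All other values are 0.

The four values $v_1(M)$, $v_2(M)$, $v_1(K)$ and $v_2(M\setminus K)$ certify $(K,M\setminus K)$, which is the only efficient allocation. Yet each query tests at most one candidate for $K$. Finding it with probability $2/3$ therefore takes $\Omega\big(\binom m{m/2}\big)$ queries.
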